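# ODD CUT-SETS AT POSITIVE TEMPERATURE

Claude

*Autonomous unpublished manuscript*

Padberg and Rao showed that the capacity of an odd minimum cut-set can be read off a tree of two-terminal minimum cut-sets. We ask what remains of this when the minimum is replaced by a sum in which a cut-set of capacity $c$ has weight $e^{-c}$. Let $A$ and $B$ be disjoint node sets of odd cardinality in a finite graph with nonnegative capacities. We prove that the cut-sets which are odd for $A\cup B$ weigh at least as much as those separating a suitable $a\in A$ from a suitable $b\in B$. Equivalently, $\langle\sigma_A\sigma_B\rangle\le\max_{a\in A,\,b\in B}\langle\sigma_a\sigma_b\rangle$ in every Ising ferromagnet with pair interactions and nonnegative field. Hence a single spanning tree bounds the weight of the odd cut-sets from both sides, for all labellings at once.

For cut-sets that must separate two given nodes the inequality is false. We show that it then holds up to a factor $6\ln n$, where $n$ is the number of labelled nodes. This version extends to all submodular functions and to labels that sum to zero in any abelian group. As an application, approximately counting odd minimum cut-sets, or the most violated matching constraints of a $b$-matching problem without upper bounds, is equivalent to approximately counting independent sets in bipartite graphs.

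*Key words.* Odd cut-sets, Ising model, correlation inequalities, submodular functions, approximate counting, $b$-matching.

## 0. Introduction

Let $G=(V,E)$ be a finite undirected graph with capacities $c_e\ge 0$, and let $T\subseteq V$ be a nonempty set of even cardinality. A cut-set $(W:V-W)$ is *odd* if $|W\cap T|$ is odd. Padberg and Rao [23] proved that an odd minimum cut-set is found in the cut-tree of Gomory and Hu [11]. One takes a lightest edge among those that leave an odd number of nodes of $T$ on each side. Thus a parity condition on many nodes is governed by a single pair of nodes.

We ask whether this is a fact about minima only. Give each cut-set the weight $\exp(-\text{capacity})$. *Is the total weight of the odd cut-sets still governed by a tree of two-terminal quantities?* These weights define the ferromagnetic Ising model, and minimum cut-sets describe its limit at zero temperature.

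An upper bound on the total weight is easy, because every odd cut-set separates the ends of one of the tree edges just described. The difficulty is the lower bound. At zero temperature it is enough to exhibit one light odd cut-set, and uncrossing does so. But uncrossing can send many cut-sets to the same one, so it does not control sums.

In §1 we show that the lower bound holds with no loss at all. In the notation of the Ising model, where $\sigma_S$ is the product of the spins in $S$, we prove for disjoint sets $A$ and $B$ of odd cardinality that

$$\langle\sigma_A\sigma_B\rangle\le\max_{a\in A,\ b\in B}\langle\sigma_a\sigma_b\rangle. \tag{0.1}$$

This holds in every finite ferromagnet with pair interactions and nonnegative field. The part of the cut-tree is played by the spanning tree of largest correlations, which in zero field is the tree of Chow and Liu [3]. At zero temperature we recover the capacity formula of [23], together with bounds on the *number* of odd minimum cut-sets.

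Padberg and Rao observed that their theorem fails for cut-sets that must separate two given nodes. So does (0.1). In §2 we show by a different argument that the loss is at most logarithmic, for every submodular function and for labels in any abelian group. In §3 we apply this to approximate counting and to the matching constraints of a $b$-matching problem. Some open questions are stated in §4.

The theorem of [23] has been extended in several directions. Grötschel, Lovász and Schrijver [13] minimize submodular functions over odd sets. Goemans and Ramakrishnan [8] treat more general families, including the sets that avoid a given residue, and Benczúr and Fülöp [1] reduce the number of two-terminal problems required. Nägele, Sudakov and Zenklusen [21] handle congruences modulo a fixed prime power. Letchford, Reinelt and Theis [20] give a faster identification of matching constraints with upper bounds. All of these results concern minima.

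For the Ising model, the closest results we know bound many-spin correlations by *sums* of pair correlations; see Lebowitz [18] and Newman [22]. In zero field Newman's inequality gives

$$\langle\sigma_A\sigma_B\rangle\le\sum_{a\in A}\sum_{b\in B}\langle\sigma_a\sigma_b\rangle\langle\sigma_{A-a}\sigma_{B-b}\rangle .$$

This is strong when correlations are small. When the left side is $1-\varepsilon$, however, it only guarantees a pair with correlation about $1/(|A||B|)$, whereas (0.1) gives a pair with correlation at least $1-\varepsilon$. This second regime is the one that contains the theorem of [23].

Our proofs use two independent copies of the model and condition on where they differ. This device is classical; see Ginibre [7] and Lebowitz [19], who credits Percus. Lemma 1.1 combines it with the cluster expansion of Fortuin and Kasteleyn [6], as do the "foldings" of van den Berg and Gandolfi [2]. What we add is the use of the second copy as a random substitute for the minimum cut-set along which [23] shrinks the graph.

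## 1. Random odd cut-sets

We write $c(W)$ for the capacity of $(W:V-W)$. Cut-sets are counted as unordered partitions of $V$, and $G$ need not be connected. A set *separates* a pair of nodes if it contains exactly one of them. Let $X$ be the random subset of $V$ with

$$P(X=W)=e^{-c(W)}/Z,\qquad Z=\sum_{U\subseteq V}e^{-c(U)}. \tag{1.1}$$

For $S\subseteq V$ of even cardinality put

$$p(S)=P(|X\cap S|\text{ is odd}),\qquad \varphi(S)=\mathbb E\,(-1)^{|X\cap S|}=1-2p(S).$$

Thus $p(T)$ is the normalized weight of the odd cut-sets. For a pair we write $p(ab)$, which is the probability that $X$ separates $a$ and $b$. If $\sigma_i=-1$ for $i\in X$ and $\sigma_i=1$ otherwise, then (1.1) is the Ising model with couplings $c_e/2$ and zero field, and $\varphi(S)=\langle\sigma_S\rangle$.

For a partition $\pi$ of $V$, let $\mathcal U_\pi$ be the uniform distribution on the unions of blocks of $\pi$. Call $S$ *even in* $\pi$ if it meets every block in an even number of nodes. Under $\mathcal U_\pi$ the blocks are included independently with probability $\frac12$. Therefore

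$$\mathbb E_{W\sim\,\mathcal U_\pi}(-1)^{|W\cap S|}=\begin{cases}1&\text{if $S$ is even in $\pi$,}\\0&\text{otherwise.}\end{cases} \tag{1.2}$$

Let $Y$ be an independent copy of $X$, and let $D=X\triangle Y$ be the symmetric difference.

**LEMMA 1.1.** *Conditionally on $D$, the distribution of $X$ is a mixture of distributions $\mathcal U_\pi$ in which every block of $\pi$ lies in $D$ or in $V-D$.*

**PROOF.** Given $D$, the probability that $X=W$ is proportional to $e^{-c(W)-c(W\triangle D)}$, which is a product over the edges. An edge with exactly one end in $D$ is separated by exactly one of $W$ and $W\triangle D$, so its factor does not depend on $W$. Any other edge $e$ is separated by both sets or by neither. Its factor is

$$e^{-2c_e}+(1-e^{-2c_e})\,\mathbf 1[W\text{ does not separate }e].$$

Expanding the product gives a nonnegative combination of indicators $\mathbf 1[W\text{ separates no edge of }E']$, where no edge of $E'$ joins $D$ to $V-D$. Each such indicator is proportional to $\mathcal U_\pi$, with $\pi$ the partition into components of $(V,E')$. ∎

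If $|A|$ is odd and $W\subseteq V$, exactly one of $A\cap W$ and $A-W$ has odd cardinality. We denote it by $A[W]$. The next lemma takes the place of uncrossing. It says that cutting two odd sets along a random cut-set, and keeping the odd parts, does not decrease their correlation on average.

**LEMMA 1.2.** *If $A$ and $B$ are disjoint sets of odd cardinality, then*

$$\mathbb E\,\varphi(A[Y]\cup B[Y])\ge\varphi(A\cup B). \tag{1.3}$$

**PROOF.** For any $W$ we have, modulo 2,

$$|X\cap A[W]|\equiv|A\cap X\cap W|+|A\cap X|\,(|A\cap W|+1).$$

This is seen by treating the two parities of $|A\cap W|$ separately. Replacing $W$ by $W\triangle X$ changes the right side by $|A\cap X|+|A\cap X|^2$, which is even. Hence $|X\cap A[Y]|\equiv|X\cap A[D]|$, and likewise for $B$. With $S=A[D]\cup B[D]$, the left side of (1.3) is therefore

$$\mathbb E\,(-1)^{|X\cap(A[Y]\cup B[Y])|}=\mathbb E\,(-1)^{|X\cap S|}.$$

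Put $T=A\cup B$ and condition on $D$, which fixes $S$. Let $\pi$ be a partition whose blocks lie in $D$ or in $V-D$. By Lemma 1.1 and (1.2), it suffices to show that $S$ is even in $\pi$ whenever $T$ is.

If $T$ is even in $\pi$, then $|T\cap D|$ is even, so $|A\cap D|$ and $|B\cap D|$ have the same parity. Thus $S=T\cap D$ or $S=T-D$. Both sets are even in $\pi$. ∎

**THEOREM 1.1.** *Let $A,B\subseteq V$ be disjoint sets of odd cardinality. Under the distribution (1.1) there exist $a\in A$ and $b\in B$ with*

$$p(ab)\le p(A\cup B),\qquad\text{that is,}\qquad\varphi(ab)\ge\varphi(A\cup B).$$

**PROOF.** Choose $A'\subseteq A$ and $B'\subseteq B$ of odd cardinality so that $\varphi(A'\cup B')$ is largest and, subject to this, $|A'|+|B'|$ is smallest. By Lemma 1.2, the average of $\varphi(A'[Y]\cup B'[Y])$ is at least this largest value. Every value of $Y$ has positive probability, so every value of $Y$ attains the maximum.

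For $Y=\{a\}$ with $a\in A'$ we have $A'[Y]=\{a\}$ and $B'[Y]=B'$. Minimality gives $A'=\{a\}$. In the same way $B'$ is a single node. ∎

A nonnegative external field is represented by one additional node $g$, joined to the other nodes, whose spin is fixed to $1$. By the symmetry between $W$ and $V-W$, we then have $\langle\sigma_S\rangle=\varphi(S)$ for even $|S|$ and $\langle\sigma_S\rangle=\varphi(S\cup\{g\})$ for odd $|S|$. This proves (0.1). The choice $B=\{g\}$ also gives, in a nonnegative field,

$$\langle\sigma_A\rangle\le\max_{a\in A}\langle\sigma_a\rangle\qquad\text{whenever $|A|$ is odd.}$$

We now turn to the tree. Fix $N\subseteq V$, and let $F$ be a minimum spanning tree of the complete graph on $N$ with edge-weights $p(ab)$. Let $T\subseteq N$ have even cardinality. An edge of a tree on $N$ is *odd* if its removal leaves an odd number of nodes of $T$ in each part. The choice $N=T$ corresponds to [23], while $N=V$ gives one tree for all labellings.

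Let $J$ be the set of odd edges. The branches of the tree at a node $v$ partition $T-\{v\}$, so $v$ has odd degree in $J$ exactly when $v\in T$. Summing these degrees over $W\cap N$ shows that, for every $W$,

$$|W\cap T|\equiv\#\{e\in J: W\text{ separates }e\}\pmod 2. \tag{1.4}$$

We shall also use the inequalities of Griffiths, Kelly and Sherman [12], [17]. They state that $\varphi(S)\ge0$ and $\varphi(S\triangle S')\ge\varphi(S)\varphi(S')$.

**THEOREM 1.2.** *Let $T\subseteq N$ be nonempty and of even cardinality, and let $J$ be the set of odd edges of $F$. Under the distribution (1.1),*

$$\max_{e\in J}p(e)\ \le\ p(T)\ \le\ \sum_{e\in J}p(e), \tag{1.5}$$

$$\prod_{e\in J}\varphi(e)\ \le\ \varphi(T)\ \le\ \min_{e\in J}\varphi(e). \tag{1.6}$$

**PROOF.** Removing $e\in J$ splits $T$ into odd sets $A$ and $B$. Theorem 1.1 gives a pair $ab$ that joins the two parts of $F-e$ and has $p(ab)\le p(T)$. Since $F$ is a minimum spanning tree, $p(e)\le p(ab)$. This proves the left inequality of (1.5) and the right inequality of (1.6).

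The right inequality of (1.5) follows from (1.4). The left inequality of (1.6) follows from the Griffiths–Kelly–Sherman inequalities, because $T$ is the symmetric difference of the pairs in $J$. ∎

To pass to zero temperature, let $\lambda(S)$ be the least capacity of a cut-set that is odd for $S$, and let $\nu(S)$ be the number of such cut-sets of least capacity. For a pair of nodes these are the ordinary minimum cut capacity and the number of minimum cut-sets.

**COROLLARY 1.1.** *List the pairs in $N$ by decreasing $\lambda$, breaking ties by increasing $\nu$, and build a spanning tree greedily. For $T$ as in Theorem 1.2, let $J$ be the set of odd edges of this tree, and let $J^*$ consist of those with the least value of $\lambda$. Then*

$$\lambda(T)=\min_{e\in J}\lambda(e),\qquad\max_{e\in J^*}\nu(e)\le\nu(T)\le\sum_{e\in J^*}\nu(e).$$

**PROOF.** Let $e\in J$ split $T$ into $A$ and $B$, and apply Theorem 1.1 with the capacities $\beta c$. Some fixed pair $f$ satisfies its conclusion for arbitrarily large $\beta$. As $\beta\to\infty$, the total weight of the cut-sets that are odd for $S$ is $(\nu(S)+o(1))e^{-\beta\lambda(S)}$. Hence either $\lambda(f)>\lambda(T)$, or $\lambda(f)=\lambda(T)$ and $\nu(f)\le\nu(T)$. The same alternative holds for $e$, because $e$ is listed no later than $f$.

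Conversely, by (1.4) an odd minimum cut-set separates some $e\in J$. Since $\lambda(e)\ge\lambda(T)$, it is a minimum cut-set for $e$, and $e\in J^*$. Both assertions follow. ∎

The formula for $\lambda(T)$ does not use the rule for ties. It therefore holds for every maximum spanning tree for $\lambda$, and in particular for the cut-tree, where it is the capacity formula of [23].

The tree can also be traded for a perfect matching of the odd nodes.

**COROLLARY 1.2.** *Under the distribution (1.1), every set $T$ of even cardinality can be partitioned into pairs $ab$ with $\varphi(ab)\ge\varphi(T)^2$, and hence with $p(ab)\le2p(T)$.*

**PROOF.** Take $N=T$ in Theorem 1.2. Every node has odd degree in the forest $(T,J)$. Root each component at a leaf, and pair the root with its only child. Every other node has an even number of children; pair these among themselves. Each pair is joined by one or two edges of $J$, and these edges have $\varphi(e)\ge\varphi(T)$. The Griffiths–Kelly–Sherman inequalities give the claim. ∎

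**EXAMPLE.** Let $G$ be the cycle $1,2,3,4$, with $e^{-c_e}=q$ on every edge and $N=T=V$. The odd cut-sets have total weight $4q^2$. Those separating two adjacent nodes have weight $3q^2+q^4$, and those separating two opposite nodes have weight $4q^2$. We may take for $F$ the path $1,2,3,4$, whose odd edges are $12$ and $34$. Then (1.5) reads

$$3q^2+q^4\le4q^2\le6q^2+2q^4,$$

and the count in Corollary 1.1 reads $3\le4\le6$.

Both ends of (1.6) are attained with arbitrarily many odd edges. If $G$ is a path and $N=V$, its edges are separated independently, we may take $F=G$, and $\varphi(T)$ equals the product. If $G$ is a cycle with equal capacities and $N=V$, we may take for $F$ the cycle less one edge. When $T$ consists of the ends of that edge, every edge of $F$ is odd and has $\varphi(e)=\varphi(T)$.

## 2. Cut-sets separating two given nodes

Let $s$ and $t$ be given nodes, and condition (1.1) on $s\in X$ and $t\notin X$. Theorem 1.1 is then false.

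To see this, join $s$ to the nodes $1,\dots,k$ by edges of equal capacity, where $k$ is odd, and leave $t$ isolated. The nodes $1,\dots,k$ lie in $X$ independently, with a probability $\theta$ that can take any value in $[\frac12,1)$. For $A=\{1,\dots,k\}$ and $B=\{t\}$ we have

$$p(at)=\theta\quad(a\in A),\qquad p(A\cup B)=\tfrac12\bigl(1+(2\theta-1)^k\bigr).$$

For $k=3$ and $\theta=\frac34$ these values are $\frac34$ and $\frac9{16}$. With $\theta$ near $1$ and $k$ large, their ratio comes arbitrarily close to 2.

We bound the loss in a more general setting. A nonnegative function $\mu$ on the subsets of a finite set is *log-supermodular* if

$$\mu(U)\mu(W)\le\mu(U\cap W)\mu(U\cup W)\qquad\text{for all }U,W.$$

Throughout this section, $X$ is a random subset of $V$ with a log-supermodular distribution, and $Y$ is an independent copy. This includes the weights $e^{-f(W)}$ for any submodular function $f$ on a family closed under union and intersection. In particular it includes the cut-sets separating $s$ from $t$, in undirected or directed graphs. As before, $p(ab)$ is the probability that $X$ separates $a$ and $b$.

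The nodes carry labels $m_i$ in an abelian group $\Gamma$, and $m(W)=\sum_{i\in W}m_i$. Odd cut-sets correspond to $\Gamma=\mathbb Z/2\mathbb Z$ and $m(W)\ne0$. We write $\mu\{m=g\}$ for the sum of $\mu(W)$ over the sets with $m(W)=g$, and define $\mu\{m\ne g\}$ likewise.

Lemma 1.1 is no longer available. Its substitute says that if the label is rarely different from $g$, then intersecting two sets of label $g$ changes the label only with quadratically small probability.

**LEMMA 2.1.** *For any labels and any $g\in\Gamma$,*

$$P\bigl(m(X)=m(Y)=g\ne m(X\cap Y)\bigr)\le2\,P(m(X)\ne g)^2 .$$

**PROOF.** Let $D$ be a set with at most $|V|$ elements. Call $(\rho,m,g)$ a *symmetric triple* on $D$ if

- $\rho$ is log-supermodular on the subsets of $D$ and is not identically zero;
- $\rho(U)=\rho(D-U)$ for all $U\subseteq D$;
- $m$ is a labelling of $D$ in $\Gamma$, $g\neq0$, and $m(D)=2g$.

For such a triple, $\rho(U)^2=\rho(U)\rho(D-U)\le\rho(\emptyset)\rho(D)=\rho(\emptyset)^2$. Since $m(\emptyset)\ne g$, the ratio $\rho\{m=g\}/\rho\{m\ne g\}$ is defined and is at most $2^{|V|}$. Let $r<\infty$ be the supremum of this ratio over all symmetric triples, with $r=0$ if there are none.

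We first show that every log-supermodular $\mu$ on at most $|V|$ elements satisfies, for all labels and all $g$,

$$\sum_{m(W)=m(W')=g\ne m(W\cap W')}\mu(W)\mu(W')\ \le\ r\,\mu\{m\ne g\}^2. \tag{2.1}$$

Group the ordered pairs $(W,W')$ according to $I=W\cap W'$ and $D=W\triangle W'$. The pairs in one group are $(I\cup U,\ I\cup(D-U))$ for $U\subseteq D$, and their weights are

$$\rho(U)=\mu(I\cup U)\,\mu(I\cup(D-U)).$$

This function is symmetric under complementation in $D$. It is log-supermodular because both factors are.

Suppose the group contributes to the left side of (2.1), and put $g'=g-m(I)$. Then $g'\ne0$ and $m(D)=2g'$, so $(\rho,m,g')$ is a symmetric triple. The contribution is $\rho\{m=g'\}\le r\rho\{m\ne g'\}$. If $m(U)\ne g'$, then also $m(D-U)\ne g'$, so neither member of the pair has label $g$. Summing over the groups gives (2.1).

It remains to show that $r\le2$. Apply (2.1) to a symmetric triple itself. On the pairs with $m(W)=m(W')=g$, replacing $W'$ by $D-W'$ is a weight-preserving involution. We have

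$$m(W\cap W')+m(W\cap(D-W'))=g\neq 0,$$

so the two terms cannot both equal $g$. Hence the left side of (2.1) is at least $\frac12\rho\{m=g\}^2$. The square of the ratio of the triple is thus at most $2r$. Taking the supremum gives $r^2\le2r$. ∎

We again shrink the set of labelled nodes along random cut-sets. A step may now lose a little, and we charge the loss to the decrease in the number of remaining pairs.

**THEOREM 2.1.** *Let $X$ have a log-supermodular distribution and let $m(V)=0$. Let the set $T$ of nodes with nonzero label have $n$ elements and be partitioned into $A$ and $B$ with $m(A)\ne0$. Then there exist $a\in A$ and $b\in B$ with*

$$p(ab)\ \le\ \bigl(1+3\ln(|A||B|)\bigr)\,P(m(X)\ne0)\ \le\ 6\ln n\cdot P(m(X)\ne0).$$

**PROOF.** The second inequality follows from $|A||B|\le n^2/4$. For the first, let $\delta$ be the minimum of $p(ab)$ over $a\in A$ and $b\in B$. We may assume that $\delta>0$. The function

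$$h(k)=\frac{\delta}{1+3\ln k}\qquad(k\ge1)$$

is decreasing and convex, and $h'(k)=-3h(k)^2/(\delta k)$.

Call $Q\subseteq T$ *admissible* if $m(Q)=0\ne m(Q\cap A)$. An admissible set meets both $A$ and $B$. Put

$$k(Q)=|Q\cap A|\,|Q\cap B|,\qquad u(Q)=P(m(X\cap Q)\ne0).$$

Since $T$ is admissible, it suffices to prove $u(Q)\ge h(k(Q))$ for every admissible $Q$. Choose an admissible $Q$ that minimizes $u(Q)-h(k(Q))$. Write $u=u(Q)$ and $k=k(Q)$, and suppose that $u<h(k)$.

If $k=1$, then $Q=\{a,b\}$ with $m_a=-m_b\ne0$. This gives $u=p(ab)\ge\delta=h(1)$, contrary to our supposition. Hence $k\ge2$, and since $3\ln2>2$,

$$u<h(k)\le\delta/3. \tag{2.2}$$

We define a random admissible set $Q'$, depending only on $Y$. If $m(Q\cap Y)\ne0$, let $Q'=Q$. Otherwise $Q\cap Y$ and $Q-Y$ both have label zero, and at least one of them is admissible. Let $Q'$ be such a one, chosen by a fixed rule.

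Suppose that $m(X\cap Q)=0$ but $m(X\cap Q')\ne0$. Then $Q'\ne Q$, so $m(Y\cap Q)=0$. Moreover $m(X\cap Y\cap Q)=\pm m(X\cap Q')\ne0$. Apply Lemma 2.1 with $g=0$ and with the labels outside $Q$ replaced by zero. It gives

$$\mathbb E\,u(Q')\le u+2u^2. \tag{2.3}$$

Next take $a\in Q\cap A$ and $b\in Q\cap B$. With probability at least $\delta-u$, the set $Y$ separates $a$ and $b$ and has $m(Y\cap Q)=0$. In that event $Q'$ does not contain both nodes. By (2.2) it follows that $\mathbb E\,k(Q')\le k-\frac23\delta k$. Since $h$ is convex and decreasing,

$$\mathbb E\,h(k(Q'))\ge h(k)-\tfrac23\delta k\,h'(k)=h(k)+2h(k)^2. \tag{2.4}$$

Subtracting (2.4) from (2.3) yields

$$\mathbb E\bigl[u(Q')-h(k(Q'))\bigr]\le u-h(k)+2\bigl(u^2-h(k)^2\bigr)<u-h(k).$$

This contradicts the choice of $Q$. ∎

**COROLLARY 2.1.** *Let $X$ have a log-supermodular distribution, let $m(V)=0$, and let $N\subseteq V$ contain the $n\ge2$ nodes with nonzero label. Let $F$ be a minimum spanning tree on $N$ for the weights $p(ab)$. Let $J$ be the set of its edges whose removal leaves two parts of nonzero label. Then*

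$$\frac1{6\ln n}\max_{e\in J}p(e)\ \le\ P(m(X)\ne0)\ \le\ \sum_{e\in J}p(e).$$

**PROOF.** The lower bound follows from Theorem 2.1 as in the proof of Theorem 1.2.

For the upper bound, consider a component of the forest $(N,J)$. Its complement in $N$ is a disjoint union of parts cut off by tree edges outside $J$, and each such part has label zero. So every component has label zero. A set that separates no edge of $J$ meets $N$ in a union of components, and therefore has label zero. ∎

The argument for the upper bound applies to any spanning tree on $N$.

For cut-sets separating $s$ from $t$, the hypothesis $m(V)=0$ is no restriction. Given any labels and a condition $m(W)\ne g$, subtract $g$ from the label of $s$, and then reset the label of $t$ so that the total is zero. For sets that contain $s$ and avoid $t$, the condition becomes $m(W)\ne0$. Thus Corollary 2.1 covers both the odd and the even cut-sets separating two given nodes.

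## 3. Counting odd cut-sets and matching constraints

Consider the following families of node sets in an undirected graph.

**(C1)** *The sets $W$ with $s\in W$ and $t\notin W$, for given distinct nodes $s$ and $t$.*

**(C2)** *The sets $W$ with $|W\cap T|$ odd, for a given set $T$ of even cardinality.*

**(C3)** *The sets $W$ with $s\in W$, $t\notin W$ and $m(W)\not\equiv g\pmod M$, where the integers $m_i$, $g$ and $M\ge2$ are part of the input.*

Each family gives rise to two problems. In the *weighted version* we are given rational numbers $e^{-c_e}\in(0,1]$ and ask for the sum of $e^{-c(W)}$ over the family. In the *minimum version* we are given rational capacities $c_e\geq 0$ and ask how many members of the family have the least capacity within it.

To *approximate* a quantity means to compute it within relative error $\varepsilon$, with probability at least $\frac34$, in time polynomial in the input size and $1/\varepsilon$. Two problems are *equivalent* if each can be approximated using an oracle that approximates the other; see [4]. A relative approximation of the correlation $\varphi$, such as the one given for pairs in [10], does not suffice here, because $p=(1-\varphi)/2$ may be exponentially small.

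**THEOREM 3.1.** *The weighted versions of* (C1), (C2) *and* (C3) *are equivalent to one another. So are their minimum versions.*

**PROOF.** Taking $T=\{s,t\}$ reduces (C1) to (C2), up to a factor 2. Adding isolated nodes $s$ and $t$ reduces (C2) to (C3) with $M=2$. It remains to reduce (C3) to (C1).

Let $n=|V|$, and let $\mathcal N$ be the family (C3). As at the end of §2, we may assume that $g=0$ and $m(V)=0$ in $\mathbb Z/M\mathbb Z$. For a pair $e$, let $\mathcal S_e$ consist of the members of (C1) that separate $e$.

Prescribing the side of a node amounts to shrinking it into $s$ or $t$. So $\mathcal S_e$ is the disjoint union of at most two families of type (C1), and the oracle approximates its weight $w(\mathcal S_e)$. By deciding the nodes one at a time, the oracle also lets us sample from $\mathcal S_e$ in proportion to weight, with any inverse polynomial error in total variation [15]. Repeating oracle calls and taking medians makes their failure probability negligible.

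*Weighted version.* Estimate every $w(\mathcal S_e)$ within a factor 2, and take a minimum spanning tree on $V$ for these estimates. Define $J$ as in Corollary 2.1. Then $\mathcal N$ is contained in the union of the families $\mathcal S_e$ with $e\in J$. By Theorem 2.1 each of these has weight at most $24\ln n\cdot w(\mathcal N)$, so

$$w(\mathcal N)\le\sum_{e\in J}w(\mathcal S_e)\le24\,n\ln n\cdot w(\mathcal N). \tag{3.1}$$

We finish with the estimator of Karp, Luby and Madras [16]. Discard the edges with $\mathcal S_e$ empty and order the remaining edges of $J$. Let $\alpha_e$ be the probability that a sample from $\mathcal S_e$ lies in $\mathcal N$ and separates no earlier edge of $J$. Then

$$w(\mathcal N)=\sum_{e\in J}\alpha_e\,w(\mathcal S_e).$$

Polynomially many samples determine each $\alpha_e$ within additive error $\varepsilon/(100\,n\ln n)$. The oracle gives each $w(\mathcal S_e)$ within relative error $\varepsilon/4$. By (3.1), the resulting estimate has relative error at most $\varepsilon$.

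*Minimum version.* Let $\lambda_e$ be the least capacity in $\mathcal S_e$ and $\nu_e$ the number of members attaining it. Define $\lambda$ and $\nu$ in the same way for $\mathcal N$. An empty family has least capacity $\infty$. Compute each $\lambda_e$ by maximum flows, and estimate each $\nu_e$ within a factor 2. Build a spanning tree greedily by decreasing $\lambda_e$, breaking ties by increasing estimate, and define $J$ as before.

Apply Theorem 2.1 with capacities $\beta c$ and let $\beta\to\infty$, as in Corollary 1.1. It follows that every $e\in J$ has $\lambda_e\ge\lambda$, and that $\nu_e\le24\ln n\cdot\nu$ when $\lambda_e=\lambda$. Every member of $\mathcal N$ separates an edge of $J$. Hence $\lambda=\min_{e\in J}\lambda_e$, and each minimum member of $\mathcal N$ is a minimum member of some $\mathcal S_e$ with $e\in J$ and $\lambda_e=\lambda$.

If $\lambda=\infty$, the answer is zero. Otherwise (3.1) holds for the sizes of these families of minimum members, and the same estimator applies. When sampling node by node, a maximum flow decides whether a partial choice still extends to a set of capacity $\lambda$. ∎

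We apply this to the problem that motivated [23]. Let positive integers $b_i$ be given, and let $\bar x\ge0$ be a rational edge vector whose sum at each node $i$ is at most $b_i$. For a set $W$ with $b(W)$ odd, the *violation* of the matching constraint of Edmonds [5] is

$$v(W)=\bar x(E(W))-\tfrac12(b(W)-1),$$

where $E(W)$ is the set of edges with both ends in $W$.

The graph $G(\bar x)$ of [23, §2] has the capacities $\bar x_e$ and one additional node $v_0$. This node is joined to each node $i$ by an edge whose capacity is the slack at $i$. A node $i$ is labelled odd if $b_i$ is odd, and $v_0$ is labelled so that the number of odd nodes is even. The sets $W\subseteq V$ with $b(W)$ odd then correspond one-to-one to the odd cut-sets of $G(\bar x)$, and the cut-set of $W$ has capacity $1-2v(W)$. So when some constraint is violated, the most violated constraints, counted by their sets $W$, are the odd minimum cut-sets.

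Let #BIS denote the problem of counting the independent sets of a bipartite graph.

**COROLLARY 3.1.** *Approximately counting each of the following is equivalent to approximating* #BIS:

(i) *the odd minimum cut-sets of a labelled graph;*

(ii) *the cut-sets of least capacity among the odd ones that separate two given nodes;*

(iii) *the most violated matching constraints at a point $\bar x$ as above, in a $b$-matching problem without upper bounds.*

**PROOF.** The minimum version of (C1) is known to be equivalent to #BIS; we recall why. The minimum cut-sets separating $s$ from $t$ correspond to the down-sets of a partial order that can be computed in polynomial time [24], and counting down-sets is equivalent to #BIS [4].

For the converse (compare [25]), take a bipartite graph with sides $L$ and $R$ and unit capacities. Join $s$ to each node of $L$, and $t$ to each node of $R$, by an edge whose capacity is the degree of that node. A set $W$ with $s\in W$ and $t\notin W$ has least capacity exactly when it separates only one edge of each path $s,i,j,t$ with $i\in L$ and $j\in R$. This means that $(L-W)\cup(R\cap W)$ is independent.

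Theorem 3.1 now proves (i). It also proves (ii), which contains (C1) and is contained in (C3). Problem (iii) reduces to (i) through $G(\bar x)$.

Finally, we reduce the minimum version of (C1) to (iii). Scale the capacities so that their sum is less than 1, and let $d_i$ be the total capacity at node $i$. Delete $t$ and put $\bar x_e=c_e$ on the remaining edges. Attach to each remaining node $i$ a triangle $i,i',i''$ with two new nodes. Put $b_s=5$ and $b_j=4$ at all other nodes, and set

$$\bar x_{ii'}=\bar x_{ii''}=\tfrac12(b_i-d_i),\qquad\bar x_{i'i''}=4-\bar x_{ii'}.$$

The slack is $c_{it}$ at node $i$ and zero at the new nodes. Thus $G(\bar x)$ is the original graph with the triangles attached and with $v_0$ in place of $t$. Its only odd nodes are $s$ and $v_0$. Every triangle edge has capacity greater than 1, so no odd minimum cut-set splits a triangle. The odd minimum cut-sets therefore correspond to the minimum cut-sets separating $s$ from $t$. Their capacity is less than 1, so they give violated constraints. ∎

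The weighted version of (C1) is the partition function of an Ising ferromagnet with fields of both signs. Goldberg and Jerrum [9] showed that this problem is also equivalent to #BIS, whereas for fields of one sign Jerrum and Sinclair [14] gave an approximation algorithm.

## 4. Concluding remarks

Theorem 1.1 and the bounds (1.5) remain true for hypergraphs, where an edge contributes its capacity whenever it is split. Only Lemma 1.1 has to be checked. An edge inside $D$ or inside $V-D$ is treated as before. An edge $e$ that meets both is split by at least one of $W$ and $W\triangle D$. With $q=e^{-c_e}$, its factor is

$$q^2+(q-q^2)\,\mathbf 1[W\text{ splits neither }e\cap D\text{ nor }e-D],$$

and the expansion goes through unchanged.

We have not been able to settle the following three questions.

First, is the logarithm in Theorem 2.1 needed? The example of §2 shows only that no constant below 2 will do.

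Second, can $\varphi(T)^2$ be replaced by $\varphi(T)$ in Corollary 1.2? One may also ask for a pairing of $T$ such that, with probability at least $\varphi(T)$, no pair at all is separated. Every odd cut-set separates some pair, so such a pairing would determine $p(T)$ within a factor 2.

Third, let the edges of $G$ fail independently, and let $A$ and $B$ be disjoint sets of odd cardinality. Consider the probability that all edges of some cut-set odd for $A\cup B$ fail. Is it at least the probability that $a$ is disconnected from $b$, for some fixed $a\in A$ and $b\in B$? This would be the counterpart of Theorem 1.1 in network reliability, where we know no substitute for Lemma 1.1.
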